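# Bounds and maximum likelihood DoA estimation in elliptical noise with or without secondary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider direction of arrival (DoA) estimation in elliptically distributed noise when the waveforms, the noise scatter matrix and the radial law of the noise are all unknown. Noise-only secondary data are usually assumed in this setting. We prove that Gaussian noise is the only elliptical noise for which they can be necessary. For every other law, the primary data determine the number of sources, their directions and the noise distribution, and the directions can be estimated at the parametric rate. We then derive the exact asymptotic bound for any amount of secondary data and any finite-power waveform distribution, and construct a single estimator that attains it. For $K$-distributed noise with shape parameter $\nu$, we show that the approximate maximum likelihood estimator can be whitened with the sample covariance matrix of the primary data, signals included. With $M$ sensors and $q$ sources, this multiplies its asymptotic covariance by exactly $\nu[1+(\nu-1)/(M-q)]$ when $\nu>1$, at every signal to noise ratio. When $\nu\le1$, there is asymptotically no loss.

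## 1. Problem statement

Direction finding in spatially correlated noise requires some knowledge of the noise. With Gaussian signals and Gaussian noise, only the sum of their covariance matrices is observable, and a small change of the directions can be absorbed in the noise covariance. One remedy is to observe $T_s$ noise-only secondary snapshots in addition to the $T_p$ primary snapshots [2].

Abramovich, Besson and Johnson [1] studied this scheme in elliptical noise. They obtained a conditional Cramér-Rao bound (CRB) that does not depend on $T_s$. For $K$-distributed noise, they showed that the Fisher information is unbounded when $\nu\le1$, and argued that an approximate maximum likelihood (AML) estimator has squared error of order $T_p^{-1/\nu}$ when $\nu<1$. In their simulations, however, $T_s$ does matter, and it matters less when $\nu$ is small. Their bound explains neither observation, so it remains to determine what secondary data are worth.

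The other available bounds do not settle this. The conditional CRB is unattainable at finite signal to noise ratio (SNR) even in white Gaussian noise [3]. The bound of [2] is Gaussian. The semiparametric bound of [4] takes the whole snapshot to be elliptical, which a sum of signal and independent noise generally is not. Algorithms that fit a noise covariance to the primary data were proposed in [5, 6], without a proof of identifiability or consistency.

Several statistical results point toward the answer. In errors-in-variables models, a non-Gaussian signal can be identified in Gaussian noise of unknown covariance [7], and efficient estimators exist [8]. Changes of variance can also identify a linear model [9]. Closest to our setting, Tyler et al. [10] showed that two scatter matrices recover the discriminant subspace of a finite elliptical mixture, provided certain eigenvalues are distinct. This condition can fail [11]. Efficient estimation in finite elliptical mixtures is studied in [12]. Here the signal distribution is arbitrary and no eigenvalue condition is imposed.

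We write $T=T_p$ and $m=M-q$. The two data sets are

$$x_t=A(\theta_0)s_t+n_t\quad(t\le T),\qquad n'_t\quad(t\le T_s),\qquad T_s/T\to\rho\in[0,\infty),$$

where $A(\theta)=[a(\theta_1),\dots,a(\theta_q)]\in\mathbb C^{M\times q}$. The case $T_s=0$ is included, and $M$ is fixed. Let $A=A(\theta_0)$, and let $D$ contain the derivatives of its columns. Our assumptions are as follows.

* **Array.** The point $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb R^q$. On a neighborhood of $\Theta$, $A(\theta)$ is $C^2$ and has rank $q<M$. Different points of $\Theta$ give different ranges. No column of $D$ lies in the range of $A$.
* **Noise.** The vectors $n_t,n'_t$ are i.i.d. copies of $n=\sqrt Q\,R^{1/2}\omega$. Here $R\succ0$, $\omega$ is uniform on the complex unit sphere, and $Q\ge0$ is independent of $\omega$ and not identically zero. We write $\mathcal E\{e^{i\operatorname{Re}\xi^Hn}\}=\psi(\xi^HR\xi)$.
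* **Waveforms.** The $s_t$ are deterministic. Their empirical law $\mu_T$ converges weakly to a law $\mu$ that is not carried by a proper subspace of $\mathbb C^q$. They have *finite power* if, in addition, $T^{-1}\sum s_ts_t^H$ converges to the finite matrix $P=\int ss^Hd\mu$.

Independent waveforms with law $\mu$ are covered by conditioning. We write $x=As+n$ for a snapshot with $s\sim\mu$.

Section 2 treats general elliptical noise. It establishes identifiability, derives the bound and shows that it is attained. Section 3 concerns $K$-distributed noise and the AML estimator. Section 4 gives numerical values, and Section 5 concludes.

## 2. Cramér-Rao bounds

### 2.1 Identifiability without secondary data

We use Marcinkiewicz's theorem in its local form: a characteristic function that equals the exponential of a polynomial near the origin is Gaussian [13, Ch. 7]. The differentiation argument below is that of the Darmois-Skitovich theorem [14].

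**Proposition 1.** *Let $x=z+n$, where $z$ and $n$ are independent and $n$ is non-Gaussian elliptical with $R\succ0$. Assume that the smallest subspace $\mathcal S$ carrying $z$ is proper. Suppose that $x$ has the law of $z_1+n_1$, where $z_1$ is carried by a proper subspace $\mathcal S_1$, and $n_1$ is independent of $z_1$ and elliptical with a possibly singular scatter matrix $R_1$. Then $\mathcal S\subset\mathcal S_1$, and $n_1$ has the law of $n$.*

*Proof.* The characteristic function of $x$ is

$$\Phi(\xi)=f(\xi)\psi(\xi^HR\xi)=f_1(\xi)\psi_1(\xi^HR_1\xi).$$

The factors $f$ and $f_1$ are invariant under translation by $\mathcal V=\mathcal S^\perp$ and $\mathcal V_1=\mathcal S_1^\perp$, respectively.

Near zero, put $\kappa=\log\psi$ and $\kappa_1=\log\psi_1$. Since $n$ is not Gaussian, $\kappa$ is not a polynomial on any interval $(0,\delta)$. All derivatives below are distributional. For $\lambda,\lambda_1\ge0$ and small $a,b>0$,

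$$\kappa(a+\lambda b)-\kappa(a+\lambda_1b)\ \text{ is independent of }a\quad\Longrightarrow\quad\lambda=\lambda_1. \tag{1}$$

Indeed, applying $(\partial_b-\lambda_1\partial_a)\partial_a$ gives $(\lambda-\lambda_1)\kappa''=0$.

No nonzero linear form of $x$ vanishes almost surely. Hence $R_1$ is positive definite on $\mathcal V_1$. For the same reason, the group $\mathcal G=\{G\in GL(M,\mathbb C):\Phi\circ G=\Phi\}$ is compact: an unbounded sequence, once normalized, would have a nonzero limit point $G$ with $G^Hx=0$ almost surely. Fix a $\mathcal G$-invariant Hermitian inner product. Lengths and orthogonality now refer to it.

The group $\mathcal G$ contains every map that is $R$-unitary on $\mathcal V$ and fixes the $R$-orthogonal complement of $\mathcal V$. That complement is therefore orthogonal to $\mathcal V$, and the inner product is proportional to the $R$-form on $\mathcal V$. Rescale $R$ so that the two agree on $\mathcal V$, and do the same for $R_1$ on $\mathcal V_1$. For a unit vector $e\in\mathcal V$ and any $w\perp e$, we get $e^HRw=0$ and

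$$\Phi(\sqrt a\,e+\sqrt b\,w)=f(\sqrt b\,w)\,\psi(a+\lambda b),\qquad\lambda=w^HRw. \tag{2}$$

The corresponding identity holds for the second representation.

Suppose that $e_1\in\mathcal V_1\setminus\mathcal V$. Write $e_1=ce+c'w$, with unit vectors $e\in\mathcal V$ and $w\perp\mathcal V$, and with $c'\ne0$. We claim that $f(\sqrt b\,w)=1$ for small $b$.

Consider first $c\ne0$. The group $\mathcal G$ contains the phase rotations of the lines $\mathbb Ce$ and $\mathbb Ce_1$. These lines are neither equal nor orthogonal. On the two-sphere of complex lines in $\operatorname{span}(e,w)$, their phase rotations act as rotations about two different axes, which generate a transitive group. Thus $\Phi$ is constant on the spheres of that plane, and (2) gives

$$f(\sqrt b\,w)\psi(a+\lambda b)=\psi(a+b).$$

By (1), $\lambda=1$, and the claim follows.

If $c=0$, then $w\in\mathcal V_1$ and both versions of (2) apply. Setting $a=0$ or $b=0$ shows that all factors are positive near zero. Hence

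$$k(b)+\kappa(a+\lambda b)=k_1(a)+\kappa_1(\lambda_1a+b),$$

where $k(b)=\log f(\sqrt b\,w)\le0$, $k_1(a)=\log f_1(\sqrt a\,e)\le0$ and $\lambda_1=e^HR_1e$. Applying $(\partial_a-\lambda_1\partial_b)\partial_a\partial_b$ gives $\lambda(1-\lambda\lambda_1)\kappa'''=0$, so $\lambda\lambda_1=1$. Applying $\partial_b-\lambda\partial_a$ to the same identity then gives $k'(b)=-\lambda k_1'(a)$. Both functions are therefore linear. They are nonpositive and vanish at zero, so both are zero. This proves the claim.

In both cases $\Phi$ is invariant under phase changes on $\mathbb Cw$, so the claim also holds for $iw$. Thus $w^Hz=0$ almost surely, which puts $w$ in $\mathcal V$, a contradiction. Hence $\mathcal V_1\subset\mathcal V$.

Finally, take a unit vector $e\in\mathcal V_1$. The two versions of (2) with $b=0$ give $\psi=\psi_1$. Taking moduli and using (1) gives $w^HRw=w^HR_1w$ for every $w\perp e$. Therefore $R=R_1$. ∎

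The signal subspace, and with it the number of sources, is thus determined by the law of $x$, even with $M-1$ sources and no finite moments. Gaussian noise is a true exception. If $\mu$ is also Gaussian, every $\theta$ near $\theta_0$ fits the data exactly, with noise covariance $R+APA^H-A(\theta)PA(\theta)^H$.

For the rest of Section 2, we assume that **the noise is non-Gaussian or $\rho>0$**. In Gaussian noise with $\rho>0$, the conclusion of Proposition 1 holds for any representation that also fits the secondary data. Indeed, the noise law is then given, and its characteristic function can be divided out.

### 2.2 The bound with two data sets

Let $B(\theta)$ be a $C^2$ matrix whose $m$ columns form an orthonormal basis of the orthogonal complement of the range of $A(\theta)$. It exists because the domain is convex. With $B=B(\theta_0)$, define

$$\Omega=(A^HR^{-1}A)^{-1},\qquad u=\Omega A^HR^{-1}x,\qquad y=(B^HRB)^{-1/2}B^Hx,\qquad r=|y|^2.$$

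Thus $u$ is the output of the optimal beamformer and $y$ is the whitened output of the blocking matrix. We have $u=s+v$, where $(v,y)$ is elliptical with scatter matrix $\operatorname{diag}(\Omega,I_m)$.

Put $D_\perp=(B^HRB)^{-1/2}B^HD$. For a Hermitian matrix $W$, let

$$\mathcal F(W)=2\operatorname{Re}\{(D_\perp^HD_\perp)\odot W^T\}.$$

If $\Delta=D_\perp\operatorname{diag}(h)$ with $h\in\mathbb R^q$, then $h^T\mathcal F(W)h=2\operatorname{Tr}\{\Delta W\Delta^H\}$. In particular, $W\succ0$ implies $\mathcal F(W)\succ0$.

Whatever the waveform, the law of a snapshot is invariant under the reflection $J_0:(u,y)\mapsto(u,-y)$. This reflection belongs to the family

$$J_\eta=2A(\theta)\,[A(\theta)^++ZB(\theta)^H]-I,\qquad\eta=(\theta,Z),\quad Z\in\mathbb C^{q\times m},$$

where $^+$ is the pseudo-inverse. It corresponds to

$$\eta_0=\big(\theta_0,\,-A^+RB(B^HRB)^{-1}\big). \tag{3}$$

The matrix $\Gamma_\eta=(I+J_\eta J_0)/2$ satisfies $J_\eta\Gamma_\eta=\Gamma_\eta J_0$. Near $\eta_0$, it therefore maps the range of $A$ onto that of $A(\theta)$. Multiplying both data sets by $\Gamma_\eta$ gives another instance of our model, with directions $\theta$. This use of a group action is familiar from blind source separation [15].

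The derivative of $\Gamma_\eta$ at $\eta_0$ in a direction $e=(h,\dot Z)$ is $X=\dot JJ_0/2$. It anticommutes with $J_0$, so in the coordinates $(u,y)$

$$X=\begin{bmatrix}0&C^H\\ \Delta&0\end{bmatrix}. \tag{4}$$

Differentiating $J_\eta A(\theta)=A(\theta)$ gives $\Delta=D_\perp\operatorname{diag}(h)$. When $h=0$, we have $C^H=-\dot Z(B^HRB)^{1/2}$. Hence $e\mapsto(h,C)$ is a linear bijection.

Proposition 1 has the following infinitesimal version. For any $X$ of the form (4),

$$\left.\begin{aligned}&\mathcal E\{\nabla f(x)\cdot Xx\}=0\\&\rho\,\mathcal E\{\nabla f(n)\cdot Xn\}=0\end{aligned}\ \right\}\ \text{for all }f\in C_c^\infty\quad\Longrightarrow\quad X=0. \tag{5}$$

To see this, apply the hypothesis to $f\circ e^{tX}$. It shows that $e^{tX}$ preserves the law of $x$, and that of $n$ if $\rho>0$. By Section 2.1, $e^{tX}$ preserves both the signal subspace and the noise law. The first fact gives $\Delta=0$. The second gives $\Delta\Omega+C=0$.

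We call the noise *regular* if its density $p_0$ is proportional to $g(n^HR^{-1}n)$, where $g$ is positive and $C^1$ on $(0,\infty)$, and if

$$\alpha_j=\mathcal E\{Q^j\phi^2(Q)\}<\infty\quad(j=1,2),\qquad\phi=-g'/g.$$

These are the conditions for a bounded Fisher information in [1]. They say that $(1+|n|)\nabla\sqrt{p_0}(n)$ is square integrable, the origin being removable for Sobolev functions.

If $P$ is finite, the law of $(s,\Gamma x)$ is consequently differentiable in quadratic mean at $\Gamma=I$. Its score in the direction (4) is

$$\ell^s=2\phi(Q)\operatorname{Re}\{y^H\Delta u+y^HC\Omega^{-1}v\}.$$

Differentiability in quadratic mean is preserved when $s$ is discarded, and the score is replaced by its conditional expectation [16]. The score of a primary snapshot is therefore

$$\ell=2\operatorname{Re}\{y^H[\Delta\ \ C]\sigma\},\qquad\sigma=\mathcal E\left\{\phi(Q)\begin{bmatrix}u\\ \Omega^{-1}v\end{bmatrix}\,\middle|\,x\right\}. \tag{6}$$

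The vector $\sigma$ depends on $y$ only through $r$. Hence $\ell$ is odd in $y$, and

$$\mathcal E\{\ell^2\}=2\operatorname{Tr}\{[\Delta\ \ C]F_x[\Delta\ \ C]^H\},\qquad F_x=\mathcal E\left\{\frac rm\sigma\sigma^H\right\}.$$

For a secondary snapshot, $s=0$, and $F_x$ is replaced by

$$F_n=\frac{\alpha_2}{M(M+1)}\begin{bmatrix}\Omega&I\\ I&\Omega^{-1}\end{bmatrix}.$$

Partition $F=F_x+\rho F_n$ into $q\times q$ blocks, and set

$$W_\rho=F_{11}-F_{12}F_{22}^{-1}F_{21}. \tag{7}$$

**Proposition 2.** *Let the noise be regular, and let the waveforms be i.i.d. with finite $P$. Then $F\succ0$ and $W_\rho\succ0$. For every sequence of estimators and every $c\in\mathbb R^q$,*

$$\lim_{L\to\infty}\liminf_{T\to\infty}\sup_{|\eta-\eta_0|\le L/\sqrt T}T\,\mathcal E_\eta\{[c^T(\hat\theta-\theta)]^2\}\ \ge\ c^T\mathcal F(W_\rho)^{-1}c,$$

*where $\mathcal E_\eta$ refers to the data multiplied by $\Gamma_\eta$.*

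*Proof.* Differentiating $\mathcal E\{f(\Gamma x)\}$ gives

$$\mathcal E\{\nabla f(x)\cdot Xx\}=\mathcal E\{f(x)\ell\}, \tag{8}$$

and likewise for $n$. By (5), no nonzero $X$ has zero total information, so $F\succ0$.

The two samples form a locally asymptotically normal experiment. Its information matrix $\mathcal I$ for $\eta$ is given by

$$e^T\mathcal Ie=2\operatorname{Tr}\{[\Delta\ \ C]F[\Delta\ \ C]^H\}.$$

The minimum over $C$ is $h^T\mathcal F(W_\rho)h$. The $\theta$-block of $\mathcal I^{-1}$ is thus $\mathcal F(W_\rho)^{-1}$. The Hájek-Le Cam theorem [17, Ch. 8] bounds the local minimax risk below by that of a centered Gaussian error with this covariance. ∎

Two comparisons are useful. Jensen's inequality gives $F_x\preceq\operatorname{diag}(\alpha_1P/M,0)+F_n$, while $[I\ \ {-\Omega}]F_n=0$. Therefore $W_\rho\preceq\alpha_1P/M$, and the right side is the matrix that yields the conditional CRB of [1]. For Gaussian noise and circular Gaussian waveforms, the setting of [2], (7) reduces to

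$$W_\rho=P[P+(1+\rho^{-1})\Omega]^{-1}P.$$

This tends to zero with $\rho$. For every other regular elliptical noise, Proposition 2 gives $W_0\succ0$.

### 2.3 An estimator that attains the bound

We estimate the reflection that leaves the data invariant. The last step of the construction is a regularized method of moments, as in [18].

**Proposition 3.** *There is an estimator $\hat\theta$, depending only on the data and the array model, with the following properties.*

1. *With no smoothness or moment assumption, $\hat\theta-\theta_0=O_P(T^{-1/2})$.*
2. *If the noise is regular and the waveforms have finite power, then*
$$\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\mathcal F(W_\rho)^{-1}\big).$$

*Proof.* **Initial estimate.** Take a countable dense family of candidates for $\theta$, the laws of $s$ and $Q$, and $R\succ0$ with trace one. To within $1/T$, minimize

$$d\big(\text{empirical law of the }x_t,\ \text{law of }z_1+n_1\big)+\frac{T_s}T\,d\big(\text{empirical law of the }n'_t,\ \text{law of }n_1\big).$$

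Here $d$ is the bounded Lipschitz distance, and $z_1,n_1$ are the candidate signal and noise. The minimum tends to zero almost surely.

By symmetry, $\Pr[|n_1|>a]\le2\Pr[|z_1+n_1|>a]$. The fitted laws of $n_1$, and hence those of $z_1$, are therefore tight. The trace normalization makes the fitted laws of $Q$ tight too. Every subsequential limit is a representation covered by Section 2.1. Substituting the fitted $\theta$ and $R$ in (3) thus gives a consistent estimate $\eta^{(0)}$.

**Moment conditions.** Choose real functions $f_j\in C_c^\infty(\mathbb C^M)$ whose span approximates every test function in $C^1$, with supports in a fixed compact set. Scale them so that

$$\sum_j\sum_{k\le2}\sup_x(1+|x|)^k|\nabla^kf_j(x)|<\infty.$$

The map $\Psi_\eta(x)=(f_j(x)-f_j(J_\eta x))_j$ takes values in $\ell^2(\mathbb N)$. Near $\eta_0$, it is bounded uniformly in $x$, as are its first two derivatives in $\eta$. Define

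$$\hat d(\eta)=\frac1T\Big(\sum_t\Psi_\eta(x_t),\ \sum_t\Psi_\eta(n'_t)\Big).$$

Let $\hat G(\eta)$ be its Jacobian. Let $\hat\Sigma(\eta)$ be the block-diagonal operator obtained by replacing $\Psi_\eta$ with $\Psi_\eta\otimes\Psi_\eta$ in these sums. Write $G_T$ and $\Sigma_T$ for their expectations at $\eta_0$.

Each summand of $\hat d(\eta_0)$ has mean zero, whatever $s_t$ is. By Chebyshev's inequality in Hilbert space,

$$\|\hat d(\eta_0)\|+\|\hat G(\eta_0)-G_T\|+\|\hat\Sigma(\eta_0)-\Sigma_T\|=O_P(T^{-1/2}).$$

Moreover, $G_T\to G$. By reflection invariance, the coordinates of $Ge$ are $-2\mathcal E\{\nabla f_j(x)\cdot Xx\}$ and $-2\rho\,\mathcal E\{\nabla f_j(n)\cdot Xn\}$. Thus $G$ is injective, by (5).

Starting from $\eta^{(0)}$, apply the map $\eta\mapsto\eta-\hat G(\eta^{(0)})^+\hat d(\eta)$ a total of $\lceil\log_2T\rceil$ times. With probability tending to one, throughout a small fixed ball around $\eta_0$, the new error is at most half the old error plus a constant times $\|\hat d(\eta_0)\|$. The result $\tilde\eta$ therefore has error $O_P(T^{-1/2})$.

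Finally, with all quantities evaluated at $\tilde\eta$, set

$$\hat O=(\hat\Sigma+T^{-1/8}I)^{-1},\qquad\hat\eta=\tilde\eta-(\hat G^*\hat O\hat G)^{-1}\hat G^*\hat O\hat d.$$

If an operation is undefined, an event of vanishing probability, return $\eta^{(0)}$. Put

$$O_T=(\Sigma_T+T^{-1/8}I)^{-1},\qquad V_T=G_T^*O_TG_T,\qquad U_T=G_T^*O_T\Sigma_TO_TG_T.$$

The matrices $V_T$ are eventually bounded below, $\|O_T\|\le T^{1/8}$, and $\hat O-O_T=O_P(T^{-1/4})$. A Taylor expansion gives

$$\sqrt T(\hat\eta-\eta_0)=-V_T^{-1}G_T^*O_T\sqrt T\,\hat d(\eta_0)+o_P(1). \tag{9}$$

The leading term has covariance $V_T^{-1}U_TV_T^{-1}\preceq V_T^{-1}$. This proves part 1.

**Efficiency.** Let $\mathcal I_T$ be the information matrix computed with $\mu_T$ and $T_s/T$. The three maps

$$s\mapsto(\ell^s)^k\,p_0(\cdot-As),\qquad k=0,1,2,$$

are continuous into $L^1$, with norms $O(1+|s|^2)$. Their $\mu_T$-averages $P_{k,T}$ therefore converge in $L^1$. The primary information is $\int P_{1,T}^2/P_{0,T}$, and its integrand is at most $P_{2,T}$. Generalized dominated convergence gives $\mathcal I_T\to\mathcal I$.

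Now work in $L^2$ of the disjoint union of the measures $P_{0,T}$ and $(T_s/T)p_0$. Regard $\Psi=\Psi_{\eta_0}$ as taking values in the corresponding copy of $\ell^2(\mathbb N)$. Let $\ell_T$ be the pair of scores in direction $e$. By (8) and oddness, $G_Te=-\langle\Psi,\ell_T\rangle$.

The function $-(O_TG_Te)\cdot\Psi$ has squared norm $e^TU_Te$, and its inner product with $\ell_T$ is $e^TV_Te$. Expanding its squared distance from $\ell_T$ gives

$$2V_T-\mathcal I_T\preceq U_T\preceq V_T. \tag{10}$$

On the other hand, for every finitely supported coefficient vector $c$,

$$e^TV_Te\ge2c\cdot G_Te-c\cdot(\Sigma_T+T^{-1/8}I)c.$$

The right side converges to $-2\langle c\cdot\Psi,\ell\rangle-\|c\cdot\Psi\|^2$. The functions $c\cdot\Psi$ are dense among the odd square-integrable functions, which include the score. Hence $\liminf e^TV_Te\ge e^T\mathcal Ie$.

With (10), this shows that both $V_T$ and $U_T$ tend to $\mathcal I$. Each summand in (9) is $O(T^{-3/8})$, so Lindeberg's theorem proves part 2. ∎

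Thus (7) gives the exact bound, and ignorance of the waveform law and of the density generator entails no further loss.

## 3. Application to $K$-distributed noise

### 3.1 Data model

From now on, $n$ is conditionally $\mathbb C\mathcal N(0,\tau R)$. The texture $\tau$ has a Gamma distribution with shape $\nu$, normalized to have mean one. For $\nu>1$, write

$$\iota=\mathcal E\{\tau^{-1}\}=\frac\nu{\nu-1}.$$

The waveforms have finite power, and $T_s=0$.

### 3.2 Cramér-Rao bounds

Here $\phi(Q)=\mathcal E\{\tau^{-1}\mid Q\}$. Jensen's inequality gives $\alpha_1\le M\iota$ and $\alpha_2\le M(M+1)$, so the noise is regular for $\nu>1$.

**Proposition 4.** *If $\nu>1$ and $\mu=\mathbb C\mathcal N(0,P)$, then $0\prec W_0\preceq P/(\nu-1)$.*

*Proof.* Positivity follows from Proposition 2. Revealing $\tau$ can only increase the information. Given $\tau$, the snapshot is Gaussian, and its score has the form (6), with $\sigma$ made of the blocks $u/\tau$ and $(P+\tau\Omega)^{-1}u$. Hence

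$$F_x\preceq\begin{bmatrix}\iota P+\Omega&I\\ I&\mathcal E\{\tau(P+\tau\Omega)^{-1}\}\end{bmatrix}\preceq\begin{bmatrix}\iota P+\Omega&I\\ I&(P+\Omega)^{-1}\end{bmatrix}.$$

The second inequality follows from simultaneous diagonalization and concavity in $\tau$. Schur complements are monotone, and that of the last matrix is $(\iota-1)P$. ∎

### 3.3 Maximum likelihood estimation

With a whitening matrix $S$, the AML criterion of [1], written for $q$ sources, is

$$L(\theta,S)=\sum_{t=1}^T\log\Big[x_t^HB(\theta)\big(B(\theta)^HSB(\theta)\big)^{-1}B(\theta)^Hx_t\Big].$$

We compare the ideal choice $S=R$ with

$$\hat S=\frac1T\sum_{t=1}^Tx_tx_t^H.$$

This matrix contains the signals and does not converge to $R$.

Let $\hat\theta(S)$ minimize $L(\cdot,S)$ over the points of $\Theta$ within distance $T^{-1/3}$ of the estimator of Proposition 3. For $\nu\le1$, put

$$\epsilon=T^{-1/(2\nu)}\quad(\nu<1),\qquad\epsilon=(T\log T)^{-1/2}\quad(\nu=1).$$

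**Proposition 5.** *Assume that $m\ge2$ and $q<2m$.*

1. *If $\nu>1$, then $\sqrt T(\hat\theta(R)-\theta_0)\Rightarrow\mathcal N(0,\mathcal C)$, where*
$$\mathcal C=\frac m{m-1}\mathcal F(\iota P)^{-1}\mathcal F(\iota P+\Omega)\mathcal F(\iota P)^{-1},$$
*and*
$$\sqrt T\big(\hat\theta(\hat S)-\theta_0\big)\Rightarrow\mathcal N\left(0,\ \nu\Big(1+\frac{\nu-1}m\Big)\mathcal C\right). \tag{11}$$
2. *If $\nu\le1$, then $\hat\theta(R)-\theta_0$ is $O_P(\epsilon)$ but not $o_P(\epsilon)$, and*
$$\hat\theta(\hat S)-\hat\theta(R)=o_P(\epsilon).$$
3. *If the waveforms are i.i.d. $\mathbb C\mathcal N(0,P)$, both conclusions also hold for the minimizers over all of $\Theta$. No initial estimator is then needed.*

The factor $m/(m-1)$ is the one familiar from the Neyman-Scott common mean problem [19]. The localization argument for $\nu\le1$ follows the method of Ibragimov and Has'minskii [20].

*Proof.* Put $\epsilon=T^{-1/2}$ when $\nu>1$, and write $\theta=\theta_0+\epsilon h$. Until Step 6, we work on $|h|\le\delta_T/\epsilon$, for an arbitrary sequence $\delta_T\to0$ with $\delta_T\ge2T^{-1/3}$. Stochastic orders are uniform on this set unless stated otherwise. The letter $c$ denotes positive constants.

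In the coordinates $(u,y)$, the range of $A(\theta)$ is a graph $y=bu$, where

$$b=\epsilon\Delta+O(\epsilon^2|h|^2),\qquad\Delta=D_\perp\operatorname{diag}(h),\qquad|b|\asymp\epsilon|h|.$$

Write $y_t=\sqrt{\tau_t}\,w_t$ and $u_t=\sqrt{\tau_t}\,\zeta_t$. The $w_t$ are i.i.d. $\mathbb C\mathcal N(0,I_m)$ and are independent of $\mathcal U=(u_t,\tau_t)_{t\le T}$.

Let $\omega_t(b)$ be the unit vector along $y_t-bu_t$, and let $S(b)=[-b\ \ I]S[-b\ \ I]^H$. The criterion does not depend on the basis of the blocking space. Hence

$$L(\theta,S)-L(\theta_0,S)=Y(h)+\Xi_1+\Xi_2, \tag{12}$$

where

$$Y(h)=\sum_t\log\frac{|w_t-b\zeta_t|^2}{|w_t|^2},$$

$$\Xi_1=\sum_t\log\frac{\omega_t(b)^HS(0)^{-1}\omega_t(b)}{\omega_t(0)^HS(0)^{-1}\omega_t(0)},\qquad\Xi_2=\sum_t\log\frac{\omega_t(b)^HS(b)^{-1}\omega_t(b)}{\omega_t(b)^HS(0)^{-1}\omega_t(b)}.$$

Since $q<2m$, almost surely no residual vanishes for any $h$, and these functions are $C^1$.

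**Step 1: the process $Y$.** Let $\varpi(a)=\mathcal E\min(1,a^2/\tau)$. Near zero, this is of order $a^2$, $a^2\log(1/a)$ or $a^{2\nu}$, according as $\nu>1$, $\nu=1$ or $\nu<1$. It is concave in $a^2$, so for a constant $c'$

$$\mathcal E\sum_t\min(1,a^2\epsilon^2|s_t|^2/\tau_t)\le T\varpi(c'a\epsilon).$$

The right side tends to zero with $a$, uniformly in $T$. Also, $|v_t|^2/\tau_t$ has bounded mean. Therefore

$$N:=\epsilon^2\sum_t|\zeta_t|^2=O_P(1).$$

Consider one term $l(a)=\log(|w-a|^2/|w|^2)$, with $a\in\mathbb C^m$. The Poisson representation of the noncentral chi-square law gives $\mathcal E\,l(a)=k(|a|^2)$, where $k'(x)=\mathcal E\{(m+\operatorname{Poisson}(x))^{-1}\}$. In particular,

$$0\le k'\le1/m,\qquad|k(x)-x/m|\le\min(x,x^2). \tag{13}$$

Fix $p$ with $\max(2,q)<p<2m$. Then $\sup_a\mathcal E|w-a|^{-p}<\infty$, so $l$ is continuously differentiable as a map into $L^2$. With (13), this yields

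$$l(a)=-2\frac{\operatorname{Re}w^Ha}{|w|^2}+\frac{|a|^2}m+\operatorname{rem}(a), \tag{14}$$

where the mean and the variance of the remainder are $o(|a|^2)$ as $a\to0$.

The function $1/|w|$ is strictly superharmonic in real dimension $2m\ge4$. Its mean over the unit sphere centered at $a$ therefore decreases with $|a|$, and does so quadratically at zero. Conditioning on $|w|$ gives

$$\mathcal E\,e^{-l(a)/2}\le1-c\min(1,|a|^2). \tag{15}$$

Put $\bar Y=\mathcal E\{Y\mid\mathcal U\}$. By (13) and the Marcinkiewicz-Zygmund inequality, conditionally on $\mathcal U$,

$$|\nabla\bar Y(h)|\lesssim N|h|,\qquad\|\nabla(Y-\bar Y)(h)\|_{L^p}\lesssim\sqrt N.$$

Let $[\,\cdot\,]_a$ denote the Hölder seminorm of exponent $1-q/p$ on $|h|\le a$. Morrey's inequality bounds it by a constant times the $L^p$ norm of the gradient on that ball. Thus

$$\big\|[Y-\bar Y]_a\big\|_{L^p}\lesssim\sqrt N\,a^{q/p}. \tag{16}$$

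It follows that $Y$ is tight for locally uniform convergence. This holds uniformly for sums over subsets of snapshots chosen from $\mathcal U$. Applying (16) on dyadic balls also gives

$$|Y(h)-\bar Y(h)|\le O_P(1)(1+|h|)^{3/2}. \tag{17}$$

**Step 2: the whitening terms.** For both $S=R$ and $S=\hat S$, the blocks of $S$ satisfy

$$S_{uy}=O_P(T^{-1/2}),\qquad S_{yy}=I+O_P(T^{-1/2}).$$

For $\hat S$, the first estimate holds because each $u_ty_t^H$ has mean zero. The block $S_{uu}$ equals $\Omega$ for $R$, and tends to $P+\Omega$ for $\hat S$.

Let $\gamma=\min(1,3\nu/2)$. Since $\gamma<2\nu$, the average of $\mathcal E(|u_t|/|y_t|)^\gamma$ is bounded. Hence

$$\sum_t|\omega_t(b)-\omega_t(0)|\le2\sum_t\min\Big(1,\frac{|b||u_t|}{|y_t|}\Big)\le O_P(T)|b|^\gamma.$$

In particular, $T^{-1}\sum\omega_t(b)\omega_t(b)^H=I/m+o_P(1)$. Expanding the logarithms gives

$$|\Xi_1|\le O_P(\sqrt T)|b|^\gamma, \tag{18}$$

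$$\Xi_2=\frac Tm\big(2\operatorname{Re}\operatorname{Tr}\{bS_{uy}\}-\operatorname{Tr}\{bS_{uu}b^H\}\big)+o_P(1)\big(\sqrt T|b|+T|b|^2\big). \tag{19}$$

**Step 3: the case $\nu>1$.** Finite power makes the $|\zeta_t|^2$ uniformly integrable on average. Thus $\max_t\epsilon|\zeta_t|\to0$ in probability. The law of large numbers and (13) give

$$\bar Y(h)=\frac1m\operatorname{Tr}\{\Delta(\iota P+\Omega)\Delta^H\}+o_P(1)|h|^2.$$

Since $\iota>1$, (17)–(19) show that (12) is at least

$$(c-o_P(1))|h|^2-O_P(1)(1+|h|)^{3/2}.$$

Both minimizers in $h$ are therefore bounded in probability.

On bounded sets, $\Xi_1=o_P(1)$. Indeed, with $V=S_{yy}^{-1}-I=O_P(T^{-1/2})$,

$$\Xi_1=\operatorname{Tr}\Big\{V\sum_t\big[\omega_t(b)\omega_t(b)^H-\omega_t(0)\omega_t(0)^H\big]\Big\}+O_P(T^{-1/2}).$$

The sum is $O_P(1)$. Its part linear in $b$ has coefficients that are odd in $w_t$ and have bounded average variance. Its remainder is at most a constant times $|b|^2\sum|u_t|^2/|y_t|^2=O_P(1)$.

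Let $j=0$ for $S=R$ and $j=1$ for $S=\hat S$. By (14), (19) and tightness, (12) equals, uniformly on bounded sets,

$$-\frac2{\sqrt T}\operatorname{Re}\sum_t\Big(\frac1{r_t}-\frac jm\Big)y_t^H\Delta u_t+\frac{\iota-j}{2m}h^T\mathcal F(P)h+o_P(1).$$

By Lindeberg's theorem, the coefficient of $h$ is asymptotically normal with covariance $\mathcal F(\Upsilon_j)$, where

$$\Upsilon_j=\mathcal E\Big\{\frac rm\Big(\frac1r-\frac jm\Big)^2(P+\tau\Omega)\Big\}.$$

We have $\mathcal E\{r\mid\tau\}=m\tau$, $\mathcal E\{r^{-1}\mid\tau\}=1/((m-1)\tau)$ and $\mathcal E\{\tau^2\}=2-1/\iota$. Therefore

$$\Upsilon_0=\frac{\iota P+\Omega}{m(m-1)},\qquad\Upsilon_1=\Upsilon_0-\frac{P+\Omega/\iota}{m^2}=\Big(1-\frac{m-1}{m\iota}\Big)\Upsilon_0.$$

Minimizing the quadratic gives covariance $\mathcal C$ for $j=0$. For $j=1$, this covariance is multiplied by

$$\Big(\frac\iota{\iota-1}\Big)^2\Big(1-\frac{m-1}{m\iota}\Big)=\nu\Big(1+\frac{\nu-1}m\Big).$$

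This proves part 1.

**Step 4: localization for $\nu\le1$.** By the assumption on $\mu$ and compactness,

$$\inf_{|b|=1}\int\min(1,|bs|)\,d\mu(s)>0.$$

For large $T$ and every $b$, a fixed positive fraction of the snapshots thus satisfy $|bs_t|\ge c|b|$. Given $\tau_t$, symmetry of $v_t$ gives $|bu_t|\ge|bs_t|$ with probability at least one half. With $\Lambda(h)=T\varpi(\epsilon|h|)$, we obtain

$$\sum_t\mathcal E\min(1,|b\zeta_t|^2)\ge c\Lambda(h). \tag{20}$$

By (15) and Markov's inequality,

$$\Pr[Y(h)\le c\Lambda(h)]\le e^{-c\Lambda(h)/2}.$$

Also, $\Lambda(h)\ge c|h|^\nu$ for $1\le|h|\le\delta_T/\epsilon$.

Fix $N_0$ and work on $\{N\le N_0\}$. By Step 1, outside an event of probability $O(2^{-i})$, the Hölder seminorm of $Y$ on the shell $2^i\le|h|\le2^{i+1}$ is $O(4^i)$. A net whose size is polynomial in $2^i$ then controls $Y$ to within one on that shell. Take a union bound over the nets and the shells. With probability as close to one as desired, for a sufficiently large fixed $a$,

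$$Y(h)\ge c\Lambda(h)\qquad\text{for all }a\le|h|\le\delta_T/\epsilon. \tag{21}$$

For $\nu\le1$, we have $x^{2\gamma}+x^2=o(\varpi(x))$ as $x\to0$. Equations (18) and (19) therefore give

$$|\Xi_1|+|\Xi_2|=o_P(1)(1+\Lambda(h)).$$

Both minimizers in $h$ are thus bounded in probability, and both criteria equal $Y+o_P(1)$ on bounded sets.

**Step 5: uniqueness of the limiting minimizer.** To show that the two minimizers merge, it suffices to prove that every weak limit $Y_*$ of $Y$ has an almost surely unique minimizer. By (21), almost surely $Y_*>Y_*(0)=0$ outside a bounded set.

Order the snapshots by decreasing $|\zeta_t|$. Pass to a subsequence along which $Y$ and all the pairs $(\epsilon\zeta_t,w_t)$ converge jointly in law. The $t$-th term of $Y$ converges to

$$Y_t(h)=\log\frac{|w_t-E_th|^2}{|w_t|^2},$$

where $E_t:\mathbb R^q\to\mathbb C^m$ is a random linear map. The Gaussian vector $w_t$ is independent of $(E_t,Y_*-Y_t)$, and almost surely lies outside the range of $E_t$.

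Condition on $(E_t,Y_*-Y_t)$. For each integer $a$, the function

$$w\mapsto\min_{|h|\le a}\big[\log|w-E_th|^2+(Y_*-Y_t)(h)\big]$$

is locally Lipschitz outside that range. By Rademacher's theorem, it is almost surely differentiable at $w_t$. Its gradient there equals $2(w_t-E_th)/|w_t-E_th|^2$ for every minimizer $h$. All minimizers of $Y_*$ therefore share the value of $E_th$. If there were two of them, every $Y_t$ would be constant on the line joining them.

Now $\epsilon^2|\zeta_t|^2\le N/k$ for $t>k$. By (14), the sum of those terms of $Y$ differs from a quadratic polynomial in $h$ by a quantity that tends to zero in probability as $T\to\infty$ and then $k\to\infty$. The third finite differences of $Y_*-\sum_{t\le k}Y_t$ thus tend to zero in probability. By the uniform tightness in Step 1, they do so locally uniformly in the base point and the increment, and hence almost surely along a subsequence.

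Consequently, $Y_*$ would be a quadratic polynomial on the line joining two minimizers. It would then be constant on that line, contradicting (21). This proves uniqueness.

It remains to exclude the rate $o_P(\epsilon)$. On $\{N\le N_0\}$, (14) shows that, for small fixed $h$, $Y(h)$ equals its linear term up to an $L^2$ error $o(|h|)$. That term is conditionally symmetric and has comparable conditional $L^2$ and $L^p$ norms. By (20), applied at $h/|h|$, its conditional variance exceeds $c|h|^2$ with probability bounded away from zero. The Paley-Zygmund inequality gives $\Pr[Y(h)\le-c|h|]\ge c$. Hence the minimizer of $Y_*$ is nonzero with positive probability. This proves part 2.

**Step 6: global minimization.** For Gaussian waveforms, only consistency remains to be shown. Given $\tau$, the covariance of $x$ has condition number $O(1+1/\tau)$. Covering $\Theta$ by $O(\delta^{-q})$ balls of radius $\delta$ gives

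$$\Pr\Big[\inf_\theta|B(\theta)^Hx|\le\delta|x|\ \Big|\ \tau\Big]\lesssim(1+1/\tau)^m\delta^{2m-q}.$$

Since $\log\tau$ and $\log|x|$ are integrable, the summands of $L$ have an integrable envelope on $\Theta$, locally uniformly in $S\succ0$. The uniform law of large numbers applies. Moreover, $\hat S\to\Sigma=APA^H+R$ almost surely.

For $S=\Sigma$, the quadratic form inside the logarithm has the law of

$$\sum_{i=1}^m[\pi_i+(1-\pi_i)\tau]\,|w^{(i)}|^2,$$

where the $w^{(i)}$ are the coordinates of $w\sim\mathbb C\mathcal N(0,I_m)$. The numbers $\pi_i\in[0,1)$ are the eigenvalues of $B(\theta)^HAPA^HB(\theta)$ relative to $B(\theta)^H\Sigma B(\theta)$. They all vanish exactly when $\theta=\theta_0$.

Apply concavity of the logarithm, first with the weights $|w^{(i)}|^2/|w|^2$ and then with $\pi_i$ and $1-\pi_i$. The expected criterion per snapshot exceeds its value at $\theta_0$ by at least

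$$-\frac1m\Big(\sum_i\pi_i\Big)\mathcal E\{\log\tau\}.$$

This is positive for $\theta\ne\theta_0$, because $\mathcal E\{\log\tau\}<0$. For $S=R$, the bracketed weights are replaced by $\tau+\pi'_i$ with $\pi'_i\ge0$, and these $\pi'_i$ again all vanish only at $\theta_0$. Both global minimizers are thus consistent. Steps 1–5 then apply conditionally on the waveforms, which proves part 3. ∎

The proof shows where the loss comes from. Whitening with $\hat S$ removes a term of order $T|b|^2$ from the criterion, because the signals are partly treated as noise. For $\nu>1$, the criterion itself is of that order, and a fraction $1/\nu$ of its curvature survives. For $\nu\le1$, the nearly noiseless snapshots make the criterion much steeper, and the removed term is negligible.

## 4. Numerical values

We evaluate the formulas for the configuration of [1], with $M=16$ and one source. The entries below are asymptotic values and not simulation results. Both rows give the loss in variance relative to the AML estimator with known $R$.

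| $\nu$ | $\le1$ | 1.1 | 1.5 | 2 | 10 |
|---|---|---|---|---|---|
| AML with $\hat S$, any SNR (dB) | 0 | 0.44 | 1.90 | 3.29 | 12.04 |
| Lower bound for any estimator with $T_s=0$, Gaussian waveform, high SNR (dB) | – | 0.11 | 1.46 | 2.71 | 9.70 |

The first row follows from Proposition 5. The second is the high-SNR limit of

$$\nu\,\frac{m-1}m\cdot\frac{\iota\,\mathrm{SNR}}{1+\iota\,\mathrm{SNR}},\qquad\mathrm{SNR}=P/\Omega,$$

which follows from Propositions 2, 4 and 5. Two points stand out:

* For $\nu\le2$, the absence of secondary data costs the AML estimator at most 3.3 dB.
* At high SNR and for $1<\nu\le2$, no estimator without secondary data can improve on $\hat\theta(\hat S)$ by more than 0.6 dB in the local minimax sense.

## 5. Conclusions

We have determined the asymptotic value of secondary data for DoA estimation in elliptical noise. They can be indispensable only when the noise is Gaussian. For regular noise, their contribution is given exactly by (7), and the resulting bound is attainable without knowledge of the noise or waveform distributions. In $K$-distributed noise, whitening the AML estimator with the primary sample covariance costs the factor in (11) when $\nu>1$, and nothing when $\nu\le1$.

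These results are for a fixed array and exactly elliptical noise, and the performance statements concern limits in distribution. The estimator of Proposition 3 is designed to prove attainability and not for computational economy. The number of primary snapshots needed to approach these limits with a large array remains to be determined.
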